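# Prioritized Sequence Experience Replay Can Be Exponentially Slower than Prioritized Replay

Claude

*Autonomous unpublished manuscript*

## Abstract

Prioritized sequence experience replay (PSER) extends prioritized experience replay (PER) by passing priority backward along stored episodes. Its theoretical support is an exponential speed-up on one environment, obtained with the priority floor $\epsilon$ set to zero. We study its worst case in the same setting: tabular $Q$-learning with learning rate 1 on a fixed memory from a deterministic environment. For any decay window $W\ge4$, any positive priority retention and any small $\epsilon$, we construct a single episode of $M=\mathrm{polylog}(1/\epsilon)$ transitions on which PER converges in $O(M^3\log M)$ expected steps. With high probability PSER needs $\epsilon^{-\alpha+o(1)}=\exp(M^{\Omega(1)})$ steps, where $\alpha$ is the prioritization exponent. If every state must have an action with nonnegative reward, the exponent becomes $\alpha/(1+\alpha)$. Both exponents are optimal for memories of polylogarithmic size and depth. For finite $W\ge4$ and a suitably small floor, an $\exp(M^{\Omega(1)})$ slowdown also occurs without retention.

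## 1 Introduction

An agent with a replay memory must decide which stored transition to learn from next. PER (Schaul et al., 2016) favors transitions whose last observed TD error was large. PSER (Brittain et al., 2019) makes two changes. A TD error also raises the priorities of the preceding transitions in the episode, and a replayed transition retains a fraction $\eta$ of its old priority.

Brittain et al. state that PSER is guaranteed to converge faster than PER. Their theorem concerns the $n$-state Blind Cliffwalk, where it gives $O(n)$ steps for PSER and about $2^{n+1}$ for PER. It is natural to ask whether a comparison of this kind holds on other memories, perhaps with a polynomial loss.

In this paper we show that it does not, even for tabular $Q$-learning with learning rate 1 in deterministic environments. The Cliffwalk memory already contains $2^{n+1}-2$ transitions, so the cost of PER there is only linear in the size of the memory. We prove that, without self-loops, the cost of PER is always polynomial in the size of the memory, its depth (the number of sweeps that guarantees convergence) and $\log(1/\epsilon)$. For windows $W\ge4$, PSER has no such bound. A suitable episode makes it run a binary counter, which keeps producing TD errors while a reward elsewhere goes unlearned. For $\eta>0$ we also determine the exact power of $1/\epsilon$ that can be lost.

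## 2 Related Work

### 2.1 Experience replay

Backward replay goes back to Lin (1992), and prioritized updates to Moore and Atkeson (1993). Szlak and Shamir (2021) give convergence rates for tabular $Q$-learning with replay, and Agarwal et al. (2022) analyze reverse replay. Li et al. (2021) compare uniform and oracle-prioritized replay on a chain. Pleiss et al. (2025) rank uniform replay, PER and a reliability-weighted rule under an assumption on the bias of the targets.

Several weaknesses of PER are known. Pan et al. (2022) study outdated priorities, and Panahi et al. (2024) show experimentally that noise and generalization can make prioritization harmful. Our examples have neither noise nor function approximation. We know of no earlier worst-case analysis of PSER.

### 2.2 Asynchronous dynamic programming

Asynchronous Bellman–Ford can make exponentially many updates under an adversarial schedule (Bertsekas and Tsitsiklis, 1989). Our monotone counter borrows the idea behind such examples, which is to split each change of value in two at every level. Tsitsiklis and Stamoulis (1995) show that suitable random delays remove this behavior on average. Binary counters also underlie lower bounds for policy iteration (Friedmann, 2009; Fearnley, 2010). The difficulty in our setting is that no adversary controls the schedule. The random sampler must be made to produce the bad schedule itself.

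## 3 The Worst Case of Sequence Replay

### 3.1 A motivating example

We begin with an informal picture. Give a transition of priority $p$ a clock of rate $p^\alpha$, and consider a change of value that must travel along a path of transitions.

If the path is stored consecutively, each update raises the priority of the next transition, and the change travels at constant speed. We call such a path a *wire*.

If the transitions are stored far apart, nothing announces the change. A waiting transition loses a factor $\eta$ of its priority at each useless replay, so after time $t$ its rate is about $1/t$. The elapsed time therefore multiplies at every step until the rates reach $\epsilon^\alpha$. We call such a path a *latch*.

An episode can interleave the two, so that a signal on a wire opens a latch. This is enough to build a counter. PER cannot run the counter, because it has no wires.

### 3.2 Setting

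A *memory* consists of $M\ge2$ transitions $(s_j,a_j,r_j,s_j')$ of a finite deterministic MDP. They are arranged in episodes and cover every state-action pair. We start from $Q=0$ and write $V(s)=\max_aQ(s,a)$, with $V=0$ at termination. Each step draws $j$ with probability proportional to $p_j^\alpha$, computes
$$\delta=r_j+\gamma V(s_j')-Q(s_j,a_j),$$
and adds $\delta$ to $Q(s_j,a_j)$. Priorities then change as in Algorithm 1 of Brittain et al. (2019):
$$p_j\leftarrow\max\{|\delta|+\epsilon,\ \eta p_j\},\qquad p_{j-l}\leftarrow\max\{\rho^l(|\delta|+\epsilon),\ p_{j-l}\}\quad(1\le l\le W).$$
The second rule stops at the start of the episode. We fix $\alpha>0$, $\rho\in(0,1)$ and $\eta\in[0,1)$, and take $0<\epsilon\le1/2$. PER is the case $\eta=W=0$.

We assume that rewards lie in $[-1,1]$ and that $Q$ stays in $[-2,2]$ under every order of updates. Initial priorities are arbitrary subject to $\max\{|r_j|,\epsilon\}\le p_j\le5$. This covers initialization by maximal priority and by TD error. All priorities then stay in $[\epsilon,5]$.

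Following Brittain et al., a *$Q$-interval* is a sequence of updates that includes every state-action pair. The *depth* $H$ is the least positive integer such that any $H$ consecutive $Q$-intervals lead to $Q^*$. We let $N$ be the number of steps until $Q=Q^*$, and put
$$U=HM(1+\ln M).$$
A memory is *monotone* if every nonterminal state has an action with nonnegative reward. The Blind Cliffwalk is monotone.

### 3.3 Upper and lower bounds

All proofs are in the Appendix. Implicit constants may depend on $\alpha,\rho,\eta$ and $W$.

**Theorem 1** Consider a memory of finite depth.

(a) Uniform replay has $\mathbb E[N]\le U$, and PSER has $\mathbb E[N]\le U(5/\epsilon)^\alpha$.

(b) If no transition is a self-loop, PER has $\mathbb E[N]\le5MU+\alpha M\ln(5/\epsilon)$.

(c) If the memory is monotone, PSER has $\mathbb E[N]=O\big((U+M\ln^2(1/\epsilon))\,\epsilon^{-\alpha/(1+\alpha)}\big)$.

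We call a memory *easy* if it is a single episode without self-loops, has $M\ge\ln(1/\epsilon)$ and $H\le M+2$, and uses the discount $\gamma=1-1/n$, where $n$ is the number of nonterminal states. By Theorem 1, uniform replay solves an easy memory in $O(M^2\log M)$ expected steps, and PER in $O(M^3\log M)$. We say that a run *stalls for $R$ steps* if $\|Q-Q^*\|_\infty>1/24$ throughout its first $R$ steps.

**Theorem 2** Let $\eta\in(0,1)$ and $4\le W\le\infty$. For every sufficiently small $\epsilon$ there are two easy memories of size $M=O(\ln^{16}(1/\epsilon))$, the second of them monotone, for which the following hold with probability $1-o(1)$ as $\epsilon\to0$.

(a) On the first, PSER stalls for $\Omega\big(\epsilon^{-\alpha}/\ln^{19}(1/\epsilon)\big)$ steps.

(b) On the second, PSER stalls for $\Omega\big(\epsilon^{-\alpha/(1+\alpha)}/\ln^{19}(1/\epsilon)\big)$ steps.

Both bounds are $\exp(\Omega(M^{1/16}))$, and both match Theorem 1 up to powers of $\ln(1/\epsilon)$. The next result shows that backward decay causes a slowdown by itself.

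**Theorem 3** Let $\eta=0$ and $4\le W<\infty$. For every large $m$ there are a floor $\epsilon=2^{-\mathrm{poly}(m)}$ and an easy monotone memory of size $\mathrm{poly}(m)$ on which PSER stalls for $2^m$ steps with probability $1-o(1)$.

## 4 Discussion

Our lower bounds need a very small floor, but so does the Cliffwalk speed-up. The rewarded Cliffwalk transition occurs once in the memory, and each step draws it with probability at most $(5/\epsilon)^\alpha/M$. Hence $\mathbb E[N]\ge M(\epsilon/5)^\alpha$, and the gain over a cost of $M$ steps is $O(\epsilon^{-\alpha})$. Theorem 2 shows that essentially this whole factor can also be lost.

The slowdown is easy to prevent. If each draw is uniform with probability $1/2$, the uniform draws alone complete the $Q$-intervals, so $\mathbb E[N]\le2U$. A small additive floor does not give this protection.

Our examples are adversarial and their constants are large, so they make no prediction about Atari. We have not treated smaller learning rates, importance weights, the additive variant of the decay, or lower bounds for $W\le3$. The sharp exponent for $\eta=0$ also remains open.

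## 5 Conclusion

In this paper we studied deterministic tabular $Q$-learning with learning rate 1. Without self-loops, the cost of PER is polynomial in the size and depth of the memory and in $\log(1/\epsilon)$. With a window of at least 4 and positive retention, the worst-case cost of PSER on memories of polylogarithmic size and depth is $\epsilon^{-\alpha+o(1)}$. On monotone memories of this kind it is $\epsilon^{-\alpha/(1+\alpha)+o(1)}$. The Cliffwalk comparison therefore does not extend to general memories, even up to polynomial factors.

## Appendix

Throughout we use continuous time. Each transition $j$ has an independent unit-intensity Poisson process on $[0,\infty)^2$. It is replayed at time $t$ if it has a point $(t,y)$ with *height* $y\le p_j(t-)^\alpha$. The resulting sequence of replays has the law described in Section 3.2.

### A Proof of Theorem 1

Let $\tau$ be the time at which $Q$ reaches $Q^*$. Every point of height at most $\epsilon^\alpha$ causes a replay. The expected maximum of $M$ independent exponential variables of rate $\epsilon^\alpha$ is at most $(1+\ln M)\epsilon^{-\alpha}$, so $\mathbb E[\tau]\le H(1+\ln M)\epsilon^{-\alpha}$. Since $\tau$ is a stopping time,
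$$\mathbb E[\text{number of replays by time }\tau\text{ made at priority}\le x]\le Mx^\alpha\,\mathbb E[\tau]\le U(x/\epsilon)^\alpha.\tag{1}$$

**(a)** For PSER take $x=5$. For uniform replay, hold all priorities at $\epsilon$ and take $x=\epsilon$.

**(b)** Let $J_t$ be the transition drawn at step $t$. Let $q_j$ be the sampling probabilities after that step, and put $q=q_{J_t}$ and $S_t=\sum_{j\ne J_t}p_j^\alpha$. PER changes only the priority of the drawn transition, so $S_{t+1}/S_t=(1-q_{J_{t+1}})/(1-q)$. Given the first $t$ steps,
$$\mathbb E[\ln S_t-\ln S_{t+1}]=(1-q)\ln(1-q)-\sum_{j\ne J_t}q_j\ln(1-q_j)\ \ge\ -q+\sum_{j\ne J_t}q_j^2\ \ge\ \frac1M-2q.$$
Here $q$ is the probability of a *repeat*, meaning $J_{t+1}=J_t$. The range of $\ln S_t$ has length $\alpha\ln(5/\epsilon)$. Summing over $1\le t<N$ gives
$$\frac{\mathbb E[N]-1}{M}\le\alpha\ln(5/\epsilon)+2\,\mathbb E[\text{number of repeats}].$$
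Without self-loops, a repeat has zero TD error and leaves priority $\epsilon$. Either it is the last replay of that transition up to step $N$, or the next one is made at priority $\epsilon$. By (1), the expected number of repeats is at most $M+U$. The bound follows because $U\ge M$.

**(c)** We first show by induction that $V$ never decreases. If it has not decreased so far, an entry of $Q$ can decrease only at its first update, from zero. This does not lower $V$, since an action with nonnegative reward has nonnegative value. Each entry therefore has total variation at most 6, and $\sum|\delta|\le6M$.

Put $x=2\epsilon^{\alpha/(1+\alpha)}\ge2\epsilon$. At most $12M/x$ replays have $|\delta|+\epsilon>x$. Each of them raises $O(\ln(1/\epsilon))$ priorities to values above $x$, and no other replay does so. Each such raise, and each initial priority, accounts for $O(\ln(1/\epsilon))$ replays at priority above $x$. There are thus $O(M\ln^2(1/\epsilon)/x)$ replays at priority above $x$. By (1), the other replays number at most $2^\alpha U\epsilon^{-\alpha/(1+\alpha)}$ in expectation. $\blacksquare$

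### B Storing a program in an episode

In this section $\eta\in[0,1)$, $W\ge4$, and $\epsilon$ is sufficiently small. For a large constant $C$, put
$$L=\lceil C\ln(1/\epsilon)\rceil,\qquad K=10L^3,\qquad T=L\epsilon^{-\alpha}.$$
In particular $5\rho^L\le\epsilon$ and $5\eta^L\le\epsilon$.

#### B.1 Programs

A *program* is built on an undiscounted deterministic MDP with at most $L$ state-action pairs, which we call *edges*. The states have ranks $h(s)\in\{0,\dots,L\}$ that decrease along every edge. The *sink* has rank 0 and is the only state with no outgoing edge. Every path has total reward in $[-1/4,1/4]$.

The edges are partitioned into nonempty ordered blocks $B_1,\dots,B_d$, and each block $B_i$ has a *key* state $\kappa_i$. We start from $Q=0$. A *call* of a block updates its edges in order. A *round* begins by calling $B_1$. After calling $B_i$, it calls $B_{i+1}$ if $i<d$ and the last call changed $V(\kappa_{i+1})$. Otherwise the round ends.

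The program is *valid for $R$ rounds* if there are amplitudes $L\epsilon\le\sigma_1\le\dots\le\sigma_d\le1/4$, with $\sigma_{i+1}\le2\sigma_i$, such that in the first $R$ rounds:

- $V(\kappa_1)$ changes exactly once in each call of $B_1$, and at no other time;
- $V(\kappa_{i+1})$ changes at most once in each call of $B_i$, and at no other time;
- every change of $V(\kappa_i)$ has magnitude in $[\sigma_i/2,\sigma_i]$.

#### B.2 The episode

We turn a program into a memory. We keep its states and give the sink a terminating *exit* action with reward zero. The word *link* means a new action with reward $-1$. All other transitions are *regular*.

**Latches.** An edge from $s$ to $s'$ with reward $r$ becomes a path of $2K(h(s)-h(s'))$ transitions through new states. These transitions are its *stages*, numbered from the $s'$ end. Stage 1 has reward $\gamma^{2Kh(s')+1}r$, and the other stages have reward zero. The last stage, which leaves $s$, is the *port*. Measure values at a program state $s$ in units of $\gamma^{2Kh(s)}$. Updating the stages in order then has the same effect on the port as the program's update has on the edge.

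**Wires.** Wire $i$ is a path through new states that leads to $\kappa_i$. Its transitions are numbered from the $\kappa_i$ end and grouped into *segments* of length $3K$. The initial segments form the *lead-in*. The remaining segments form the *body*, which has one segment for each stage of each edge of $B_i$, in order, and then one extra segment.

Each body has at most $A=3K(2KL^2+1)$ wire transitions. For $i\ge2$, the lead-in has $LA$ segments. The lead-in of wire 1 has $A'$ segments, where $A'$ is $A$ plus the total length of wires $2,\dots,d$. The first transition of wire 1 is the *starter* and has reward $\sigma_1$. All other wire rewards are zero.

**Order of storage.** The episode runs down wire $d$ to $\kappa_d$, takes a link to the far end of wire $d-1$, and continues in this way until it reaches $\kappa_1$. It then follows a chain of links to the sink and exits. Except in Section D, this chain is a single link.

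Just before it runs down a body segment assigned to a stage, the episode makes a detour. It takes a link to the state that the stage leaves, traverses the stage, and takes a *return link* back to where it was.

We call the reverse of the episode the *signal order*. In this order a body reads
$$\text{segment},\ \text{return link},\ \text{stage},\ \text{link},\ \text{segment},\ \dots$$
We have $A=O(L^8)$ and $A'=O(L^{13})$, so $L\le M=O(L^{16})$. We set $\gamma=1-1/n$. Discounting along a regular path between nonterminal states then multiplies by at least $\gamma^{n-1}>1/3$.

**Lemma 1** The memory satisfies the assumptions of Section 3.2 and is easy. Once a link has been replayed, it never attains the maximum in $V$.

**Proof** Every regular path has return in $[-1/4,1/2]$. By induction on the updates, every regular $Q$-value and every $V$-value is the return of a possibly empty regular path, and every replayed link has value in $[-5/4,-1/2]$. Every state has a regular action, so a replayed link is never maximal.

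The regular transitions form an acyclic graph. One $Q$-interval replays all links, $n$ more make all regular values correct, and one more corrects the links. Thus $H\le n+2\le M+2$. The other properties hold by construction. $\blacksquare$

#### B.3 Fast and slow propagation

A transition *fires* when it is replayed with nonzero TD error. It is *at rest* when its current TD error is zero. We call $\rho^l(|\delta|+\epsilon)$ an *offer*, and call it *effective* if it exceeds $\epsilon$. Other offers change nothing. Effective offers come only from firings, and they reach at most $L$ places forward in signal order.

**Lemma 2** There is an event $\mathcal E$ of probability $1-o(1)$ on which the following hold up to time $T$, for all $\theta\in[\epsilon,1]$.

(a) A transition with priority at least $\theta$ is replayed within time $L\theta^{-\alpha}$.

(b) Let $e_1,\dots,e_K$ be consecutive transitions of a latch or wire, and let $t_0<t_1<\dots<t_K$. Suppose that $e_k$ is replayed at $t_k$, and that during $(t_0,t_k)$ it neither fires nor receives an offer above $\theta$. Then $t_K-t_0>L^2\theta^{-\alpha}$.

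(c) No $K$ consecutive stages are replayed in order during $[0,L]$.

**Proof** Let $\mathcal E$ be the event that, for all $x\in[\epsilon^\alpha,5^\alpha]$ and all intervals $I\subseteq[0,T]$:

- (E1) if $|I|\ge L/x$, every transition has a point in $I\times[0,x]$;
- (E2) if $|I|\le L/x$, no $10L$ consecutive transitions of a latch or wire have points in $I\times[0,x]$ at increasing times.

Round $x$ to a power of two $x'$, downward for (E1) and upward for (E2), and use a time grid of mesh $L/(4x')$. A failure of (E1) gives an empty grid box of area $L/4$, which has probability $e^{-L/4}$. A failure of (E2) occurs within nine adjacent grid boxes, and has probability at most $(3L)^{10L}/(10L)!\le e^{-L}$ there. A union bound over $\epsilon^{-\alpha}L^{O(1)}$ cases gives $\mathbb P(\mathcal E)=1-o(1)$.

Part (a) follows from (E1), since a priority cannot fall between replays. Part (c) follows from (E2) with $x=5^\alpha$, since $10L\lceil5^\alpha\rceil<K$.

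For (b), let $x\in[\theta^\alpha,5^\alpha]$, and suppose that the rate of $e_k$ exceeds $x$ just before $t_k$. By the hypothesis, it has then exceeded $x$ throughout $(t_0,t_k)$. Each of its points in $(t_0,t_k)\times[0,x]$ multiplied its priority by $\eta$, so there were fewer than $L$ such points. By (E1), $t_k-t_0<L^2/x$. Consequently, if $t_k-t_0\ge L^2/x$, the point that causes the replay at $t_k$ has height at most $x$.

Measure time from $t_0$. Cover $[0,L^2\theta^{-\alpha}]$ by $[0,L^25^{-\alpha}]$ and the intervals $[L^2/x,2L^2/x]$ for $x=5^\alpha2^{-a}\ge\theta^\alpha$, $a=0,1,\dots$. There are at most $L$ intervals. Each has length $L^2/x$ for some $x$ that bounds the heights of the relevant points in it. By (E2), each contains fewer than $10L^2$ of the $t_k$. Together they contain fewer than $K$. $\blacksquare$

#### B.4 PSER executes the program

Put $u_i=L^2(2\sigma_i)^{-\alpha}$ and $G=Mu_1$. Then $u_i/L\le u_{i+1}\le u_i$.

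**Lemma 3** Suppose that the program is valid for $R$ rounds. On $\mathcal E$, up to time $T$ and for $r\le R$, the following hold.

(a) Within time $G$ after the $r$th firing of the starter, the ports undergo exactly the changes of round $r$. Up to the end of round $R$, the ports undergo no other changes.

(b) The starter first fires by time $u_1$. Its TD error is nonzero from the change of $V(\kappa_1)$ in round $r$ until its next firing. Each of these firings has $|\delta|\ge\sigma_1/6$.

**Proof** Links have initial priority at least 1, so all of them are replayed by time $L$. After that they do not affect $V$.

*Step 1: waves.* Suppose that the lead-in or body of wire $i$ is at rest when a permitted change of $V(\kappa_i)$ reaches it. Until another change arrives, its wire transitions fire once each, in order, with $|\delta|\in[\sigma_i/6,\sigma_i]$. We call this a *wave*.

Each firing offers at least $\rho^4\sigma_i/6$ to the next four transitions in signal order, and these include the next wire transition. By Lemma 2(a), all four are replayed within time $u_i$. The middle third of a segment receives effective offers only from its own segment, and these are at most $2\sigma_i$. By Lemma 2(b), the wave takes more than $u_i$ to cross it.

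The same bounds apply to the wave caused by the reward of the starter. That wave begins by time $u_1$, since the starter has initial priority at least $\sigma_1$.

*Step 2: latches.* Suppose that the last $K$ stages of a latch are at rest at a time $t_0\ge L$, and that its port fires later, by time $T$. These stages then have increasing first firing times after $t_0$. Since $T<L^2\epsilon^{-\alpha}$, Lemma 2(b) with $\theta=\epsilon$ gives:

$(*)$ One of the last $K$ stages receives an effective offer between $t_0$ and its first firing after $t_0$.

Call a latch *sealed* if its last $K$ stages were at rest at some $t_0\ge L$ and none of its stages has received an effective offer since. By $(*)$, the port of a sealed latch does not fire.

Initially, stage $k+1$ is at rest until stage $k$ fires. By Lemma 2(c), no port fires by time $L$, and every latch is sealed at that time. The first wave is then still in the lead-in of wire 1.

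*Step 3: one call.* A *call of wire $i$* begins when the last transition of its lead-in fires, and ends when the last transition of its body fires. Say that the memory is *idle* if all wire transitions in bodies and all return links are at rest, and all latches are sealed. The memory is idle just before the first call. Suppose that it is idle just before a call of wire $i$. We analyze this call for as long as no other call begins.

Let $g_k$ and $f_k$ be the times at which the wave completes the middle third and the whole of the $k$th body segment. By Step 1, $f_k+u_i<g_{k+1}$. The return link and the stage assigned to segment $k$ are both replayed in $(f_k,f_k+u_i]$, after which the return link is at rest. The stage can receive effective offers only from this link and from the last third of the segment. It therefore receives them only in its *window* $(g_k,f_k+u_i]$. The windows are disjoint and ordered, and all of them close before the call ends.

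The *span* of a latch of $B_i$ runs from the opening of its first window to the closing of its last. We argue by induction over the latches of the block. During a span all other latches are sealed, so the value of the state to which the latch leads is constant. By the end of its window, each stage has received the value prescribed by the update of the edge, and it keeps that value through the span. When the span ends, the latch is sealed again.

We must also exclude intermediate values at the port. If the port fires, then by $(*)$ one of the last $K$ stages had not fired, since the latch was last sealed, when its window opened. No later stage had fired either, and the preceding stage already held its final value. This stage and all later ones therefore fire at most once in the span, each to its final value.

Hence the ports change exactly as in a call of $B_i$. The call lasts at most $Au_i$ and leaves the memory idle.

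*Step 4: the order of calls.* Consider the first time at which a call begins out of turn, that is, during another call or contrary to the order of the program. Before this time Steps 1–3 apply. The keys change as in the program, and by validity each lead-in is at rest when its key changes.

A wave on wire $i+1$ arises only if $V(\kappa_{i+1})$ changes during a call of wire $i$. It needs more than $LAu_{i+1}\ge Au_i$ to cross the lead-in, so that call has ended by then.

Conversely, if this key does change, the wave begins at most $u_i$ after the call ends. This is because the first transition of wire $i+1$ lies two places after the last transition of wire $i$ in signal order. All calls of a round therefore end within $A'u_1$ of the beginning of its first call.

The next wave on wire 1 starts after that beginning, and it needs more than $A'u_1$ to cross the lead-in. So no call begins out of turn.

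Finally, a round ends within $Mu_1=G$ of the firing of the starter, by the same bound of $u_1$ per wire transition. Part (b) follows from Step 1 and validity. $\blacksquare$

### C Proof of Theorem 2

We first show that retention keeps the program running.

**Lemma 4** Let $\eta>0$, and let the program be valid for $R\le(\sigma_1/\epsilon)^\alpha L^{-19}$ rounds. With probability $1-o(1)$, the event $\mathcal E$ holds and the starter fires $R$ times by time $T$.

**Proof** Let $Z(t)$ be the reciprocal of the rate of the starter, and put $b=\eta^{-\alpha}$. Replays occur at rate $1/Z$ and multiply $Z$ by at most $b$. Offers can only decrease $Z$. Hence $Z(t)-(b-1)t$ is a supermartingale.

Let $t_r$ be the time of the $r$th replay of the starter with $|\delta|\ge\sigma_1/6$. Let $X_r$ be the time from $t_r$ to its first replay after $t_r+G$, with $X_r=0$ if $t_r=\infty$. On $\{t_r<\infty\}$ we have $Z(t_r)\le G$. A rate cannot fall between replays, so given the history up to $t_r$,
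$$\mathbb E[X_r]\le G+\mathbb E[Z(t_r+G)]\le(b+1)G.$$
This estimate does not condition on $\mathcal E$.

Since $M\le L^{17}$, we have $RG\le T/L$. By Markov's inequality, $G+\sum_{r<R}X_r\le T$ with probability $1-O(1/L)$. If $\mathcal E$ also holds, Lemma 3 gives $t_1\le G$ and, inductively, $t_{r+1}\le t_r+X_r$. Thus $t_R\le T$. $\blacksquare$

We now give two programs that are valid for $R=2^{d-2}$ rounds. In both, $B_d$ consists of one *goal edge*, from a state $y_d$ to the sink, with reward $1/8$. Its key is the sink, so it is never called. The port of the goal edge therefore stays at zero, although its true value exceeds $1/24$. By Lemmas 3 and 4, PSER stalls for $R$ steps whenever the bound on $R$ in Lemma 4 holds.

**(a) A counter with constant amplitude.** Let $\sigma_i=\sigma=1/8$ for all $i$. For each $i<d$, introduce states $y_i,x_{i1},\dots,x_{i4}$ and the block
$$B_i=\big(x_{i4}\to x_{i3},\ \ x_{i3}\xrightarrow{+\sigma}x_{i2},\ \ x_{i2}\xrightarrow{-\sigma}x_{i1},\ \ x_{i1}\to y_{i+1},\ \ y_i\to x_{i1},\ \ y_i\to x_{i3}\big).$$
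Unmarked rewards are zero. The keys are $\kappa_1=y_1$ and $\kappa_{i+1}=x_{i4}$ for $i\le d-2$. Before the goal edge, nonzero rewards alternate in sign along every path, so path totals lie in $[-1/8,1/4]$.

The rewards $\pm\sigma$ play the role of a nonzero initial value, as in Wiewiora (2003). Consider the register
$$\sigma^{-1}\big(V(x_{i1}),\ V(x_{i2})+\sigma,\ V(x_{i3}),\ V(x_{i4})\big),$$
which starts at $(0,1,0,0)$. A call shifts it to the right and inserts $V(y_{i+1})/\sigma$. It then sets $V(y_i)/\sigma$ to the larger of entries 1 and 3.

We claim that after $t$ calls of $B_i$, the register is the unit vector at position $t+2\pmod4$. The claim implies that $V(y_i)=\sigma$ for odd $t$ and $V(y_i)=0$ for even $t$. It also implies that $V(x_{i4})$ has changed
$$f(t)=\#\{1\le t'\le t:\ t'\equiv2,3\pmod 4\}$$
times.

We prove the claim by induction on the total number of calls. For $i\le d-2$, call $t$ inserts 1 exactly when $f(t-1)$ is odd. This happens exactly when $t\equiv3\pmod4$, as required. Since $f(2^j)=2^{j-1}$ for $j\ge1$, block $B_i$ is called at most $2^{d-1-i}$ times in $R$ rounds. In particular, $B_{d-1}$ is called at most once, and it correctly inserts $V(y_d)=0$.

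The program is therefore valid. Let $R$ be the largest power of two not exceeding $(8\epsilon)^{-\alpha}L^{-19}$. There are fewer than $6d\le L$ edges if $C$ is large, and (a) follows.

**(b) A monotone counter.** Let $\sigma_i=2^{i-d-3}$, so that $\sigma_1=1/(16R)$. For $i<d$, take
$$B_i=\big(x_{i2}\xrightarrow{+\sigma_i}x_{i1},\ \ x_{i1}\to y_{i+1},\ \ y_i\to x_{i1},\ \ y_i\to x_{i2}\big).$$
The keys are $\kappa_1=y_1$ and $\kappa_{i+1}=x_{i2}$ for $i\le d-2$. Path totals lie in $[0,1/4]$. All regular rewards are nonnegative, so the memory is monotone.

We claim that after $t\ge1$ calls of $B_i$,
$$V(x_{i1})=2\lfloor t/2\rfloor\sigma_i,\qquad V(x_{i2})=(2\lceil t/2\rceil-1)\sigma_i,\qquad V(y_i)=t\sigma_i.$$
By induction, $V(x_{i2})$ changes in the odd calls. For $i\le d-2$, call $t$ therefore reads $V(y_{i+1})=\lfloor t/2\rfloor\sigma_{i+1}$, which gives the three formulas. As before, $B_{d-1}$ is called at most once, and it correctly reads zero.

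The key $x_{i2}$ changes by $\sigma_{i+1}/2$ the first time and by $\sigma_{i+1}$ afterward. Let $R$ be the largest power of two with $R^{1+\alpha}\le(16\epsilon)^{-\alpha}L^{-19}$. This is the condition of Lemma 4, and it implies $\sigma_1\ge L\epsilon$ for small $\epsilon$. The program is valid, and (b) follows. $\blacksquare$

### D Proof of Theorem 3

Without retention, the starter loses its priority before the round ends. We restart it with a ladder of links whose priorities lie on widely separated scales.

**Construction.** Put
$$R=2^m,\quad D=Wm^4,\quad\Gamma=2^{m^2},\quad w_j=\Gamma^{-j},\quad\epsilon=w_{D+1}.$$
Take the monotone counter with $d=m+2$. Add $D$ copies of its levels $1,\dots,d-1$, all leading to the same $y_d$, and multiply the rewards of copy $j$ by $w_j$. Append the edges of each copy to the corresponding blocks, and keep the original keys. There are $O(m^5)$ edges and $L=\Theta(m^6)$, so the program is valid for $R$ rounds and $M=\mathrm{poly}(m)$.

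Let $z_0=y_1$, and let $z_j$ be the $j$th copy of $y_1$. In each round the program increases $V(z_j)$ by $w_j/(16R)$. As the final chain of links we use $z_0\to z_1\to\dots\to z_D\to\text{sink}$. Write $\ell_j$ for the link into $z_j$ when $1\le j\le D$, and $\ell_0$ for the starter. These transitions form the *ladder*.

We show that the starter fires $R$ times by time $T$ with probability $1-o(1)$. Lemma 3 then gives the theorem. All estimates below concern the process stopped as soon as it departs from the behavior already described, so we never condition on $\mathcal E$.

**Bands.** Every link first fires by time $L$. Each $\ell_j$ with $j\ge1$ then has priority $\epsilon$ or at least $\rho^W$. The starter first fires by time $u_1$. By Lemma 2(a) and $\eta=0$, all ladder priorities equal $\epsilon$ at time $2u_1$, before the first call begins. From then on they change only through ladder replays.

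Put $c=\rho^W/48$, and call $[cw_j/R,\,w_j]$ *band $j$*. A later firing of $\ell_j$ with $j\ge1$ has $|\delta|\in[w_j/(48R),\,w_j/16]$. Its new priority and all its offers lie in band $j$. The floor lies in band $D+1$. Apart from the starter just after it fires, every ladder priority is therefore in a band. If $\ell_i$ is in band $j\le D$, then $j-W\le i\le j$.

**Rounds and pauses.** Since $G=2^{O(m)}$, the probability that a ladder transition has a point of height at most $w_1^\alpha$ within time $G$ after one of the first $R$ firings of the starter is at most $R(D+1)Gw_1^\alpha=o(1)$. We exclude this event.

After it fires, the starter is replayed within time $u_1$, before its key changes, and drops to the floor. Apart from the initial period above, no other ladder replay occurs until the round ends. At that point every ladder transition has nonzero TD error. A *pause* lasts from the end of a round until the next firing of the starter.

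Call a ladder replay in a pause *proper* if it comes from the occupied band of highest priority. Given the past, it is improper with probability at most $(D+1)(R/(c\Gamma))^\alpha=2^{-\Omega(m^2)}$.

Suppose that the replays are proper. The first replay of a pause is a firing. After $\ell_i$ fires with $i\ge1$, band $i$ is the occupied band of highest priority, and it contains $\ell_{i-1}$. The transition $\ell_i$ may be replayed once more, which sends it to the floor. The next firing is at a position in $[i-W,i-1]$. The firing positions thus descend to 0 in steps of at most $W$, and the pause has at most $2(D+1)$ ladder replays. By a union bound, all ladder replays in the first $R$ pauses are proper with probability $1-o(1)$.

**The ladder lasts for $R$ rounds.** Call $\ell_i$ *armed* if its priority is in band $i$. Just after $\ell_i$ fires, the priority of $\ell_{i-1}$ is at least $\rho$ times that of $\ell_i$. With conditional probability at least $q=\rho^\alpha/(1+\rho^\alpha)$, the next ladder replay is not $\ell_i$. In that case $\ell_i$ stays armed to the end of the pause.

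Split the positions $1,\dots,D$ into $m^2$ consecutive groups of size $Wm^2$, numbered from 0. A pause that starts in group $k$ has at least $m^2$ firings in each lower group. Except with total probability $Rm^2(1-q)^{m^2}=o(1)$, every pause leaves an armed transition in each group below its starting group.

Let $\Phi$ be the sum of $2^k$ over the groups $k$ that contain an armed transition. Consider a pause that starts in group $k$. By properness, no lower group contributes to $\Phi$ beforehand. Every lower group contributes afterward, and higher groups are unchanged. Hence $\Phi$ falls by at most $2^k-(2^k-1)=1$. A pause that starts at $\ell_0$ leaves $\Phi$ unchanged.

The first pause starts at a uniformly random position. With probability $1-O(1/m)$ this position is above group $m$, and the pause leaves $\Phi>R$. Then $\Phi$ is positive at the start of each of pauses $2,\dots,R$.

**Total time.** The first wait for a ladder replay has mean at most $\epsilon^{-\alpha}$. During every later wait in a pause, some ladder priority is at least $cw_D/R=c\Gamma\epsilon/R$. Each of these at most $2R(D+1)$ waits therefore has mean at most $2^{-\Omega(m^2)}\epsilon^{-\alpha}$. The time outside pauses is at most $(R+1)G=o(\epsilon^{-\alpha})$. The expected total is $O(\epsilon^{-\alpha})=o(T)$, and Markov's inequality completes the proof. $\blacksquare$
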